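# The Breakdown of the Eigenvector Method for Angular Synchronization on Sparse Small-World Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvector method for angular synchronization estimates $n$ angles from about $m$ measured offsets by rounding the top eigenvector of the unnormalized measurement matrix. In Singer's small-world model on the sphere, a proportion $p$ of the measurements are correct and join nearby points, while the rest are outliers placed on random shortcuts. His experiments suggested the threshold $p_c\approx\sqrt{n/2m}$. We show, for the version of the model with independent edges, that this law holds down to average degree $d=2m/n$ of about $\sqrt n$ and then breaks down. Let $C$ be a large constant. If $\log^Cn\le d\le\sqrt n/\log^Cn$ and $p$ is bounded away from zero, then $\log^Cn$ outliers in the entire data set already make the correlation between the estimated and the true angles tend to zero. If $d\ge\sqrt n\log^Cn$, then the top eigenvector becomes correlated with the truth exactly at $p_c=\sqrt{n/2m}$. The breakdown is caused by localization of the top eigenvector. We control the phases of its very small entries by analytic continuation and gauge invariance.

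## 1. Introduction

In angular synchronization we seek angles $\theta_1,\ldots,\theta_n$, up to a common rotation, given measurements $\delta_{ij}=-\delta_{ji}$ of $\theta_i-\theta_j \bmod 2\pi$ on the edges of a graph. A good edge carries the exact offset. A bad edge, or outlier, carries an independent uniform angle.

The eigenvector method of Singer [13] sets $H_{ij}=e^{\imath\delta_{ij}}$ on the edges and $H_{ij}=0$ elsewhere, and computes a top unit eigenvector $v$ of $H$. It estimates $e^{\imath\theta_i}$ by $\operatorname{ph}v_i=v_i/|v_i|$, where $\operatorname{ph}0=0$. Its success after and before rounding is measured by
$$\rho_1=\Big|\frac1n\sum_ie^{-\imath\theta_i}\operatorname{ph}v_i\Big|,\qquad \rho_2=\Big|\frac1{\sqrt n}\sum_ie^{-\imath\theta_i}v_i\Big|.$$

We consider the small-world model of [13, Section 4.2]. Let $\beta_1,\ldots,\beta_n$ be independent uniform points of $S^2$, and let $0<\varepsilon\le1$. Call $i$ and $j$ neighbors if $\langle\beta_i,\beta_j\rangle>1-\varepsilon$. Put
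$$d=\frac{n\varepsilon}2,\qquad m=\frac{nd}2,\qquad q=\frac{(1-p)d}n.$$
Each pair of neighbors is a good edge with probability $p$. Each pair that is not a good edge is a bad edge with probability $q$. All choices are independent. This is the independent-edge form of rewiring: the number of shortcuts is random, with mean of order $(1-p)m$, instead of being exactly the number of deleted edges.

The perturbation argument in [13] leads to the condition $p>\sqrt{n^5/8m^3}=n/d^{3/2}$, which cannot be met unless $d>n^{2/3}$. Singer regarded it as pessimistic, and his simulations pointed to the law
$$p_c\approx\sqrt{n/2m}=d^{-1/2}.\tag{1.1}$$
This law holds on Erdős–Rényi measurement graphs [11]. Our main result shows that on sparse small-world graphs even a vanishing proportion of outliers defeats the method.

**Theorem 1.** *Fix $p_0>0$. There is a constant $C$ such that if*
$$\log^Cn\le d\le\frac{\sqrt n}{\log^Cn},\qquad p\ge p_0,\qquad(1-p)m\ge\log^Cn,$$
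*then $\rho_1\to0$ and $\rho_2\to0$ in probability as $n\to\infty$.*

For example, with $d=n^{0.49}$ every angle takes part in about $n^{0.49}$ exact measurements. Yet polylogarithmically many random outliers, in total, remove all correlation from the output.

The estimation problem itself is easy in this regime. With high probability, the edges that lie in consistent triangles are all good and connect the graph, so they give exact recovery.

The second result shows that $\sqrt n$ is the correct dividing line, and that above it (1.1) holds with constant one.

**Theorem 2.** *There is a constant $C$ such that if $d\ge\sqrt n\log^Cn$ and $p\sqrt{2m/n}\to s\in[0,\infty]$, then in probability*
$$\rho_2^2\to\begin{cases}0,&s\le1,\\1-s^{-2},&s>1.\end{cases}$$
*If $s=\infty$, then also $\rho_1\to1$.*

The small-world simulations in [13] all have $d/\sqrt n$ between $1.5$ and $6.4$, so they did not enter the regime of Theorem 1.

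The following heuristic explains the transition. In a region with $N$ points, fluctuations of the sampling density change the top eigenvalue by about $d/\sqrt N$. Confining a vector to that region costs about $d^2/N$. The two balance at $N=d^2$, so the top eigenvector should localize when $d^2\ll n$. Without outliers this is harmless, since even its tiny entries have the right phases. With outliers, a distant vertex is reached more strongly through shortcuts than through good edges, and it inherits their random phases.

In Section 2 we compare the good graph with its Laplacian. In Section 3 we prove localization and a spectral gap. Section 4 treats the rounding step and completes the proof of Theorem 1. Theorem 2 is proved in Section 5 using random matrix theory. Section 6 relates the results and methods to earlier work, and Section 7 is a summary.

## 2. Spectral analysis of the graph of good edges

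Conjugating $H$ by $\operatorname{diag}(e^{\imath\theta_i})$, we may assume that all angles are zero. Then
$$H=A+R,$$
where $A$ is the adjacency matrix of the good edges and $R$ contains the outliers. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, with unit eigenvectors $\psi_1,\psi_2,\ldots$, and let $\psi=\psi_1\ge0$. We write
$$z=n^{-1/2}(1,\ldots,1)^T,\qquad b=nq,\qquad k=(1-p)m,\qquad\omega=d/\sqrt n.$$
Two points are neighbors when their distance is less than $r=2\sqrt{d/n}$.

The symbols $\lesssim$ and $\asymp$ hide constants, which may depend on $p_0$. The symbol $\tilde O$ also hides a fixed power of $\log n$, and $K$ denotes such a power, which may change from line to line. None of these powers depends on $C$, which is chosen last. We write w.h.p. for probability $1-o(1)$, and w.o.p. for probability $1-O(n^{-a})$ for every $a$.

We use the matrix Bernstein inequality [14, Theorem 1.6]. If $Z_a$ are independent centered $n\times n$ matrices with $\|Z_a\|\le L$, and both $\sum\mathbb EZ_aZ_a^*$ and $\sum\mathbb EZ_a^*Z_a$ have norm at most $\sigma^2$, then
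$$\Pr\Big\{\Big\|\sum Z_a\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big).\tag{2.1}$$

In this section $p\ge d^{-1/2}$. All estimates hold w.o.p., simultaneously for all vectors. We prove them when the number of points is Poisson with mean $n$. They then hold for exactly $n$ points, since that event has probability of order $n^{-1/2}$.

### 2.1. A Poincaré inequality

The only *cell* of level $0$ is the sphere. For $l\ge1$, cut each face of a cube into $4^{l-1}$ equal squares and project them radially to obtain the cells of level $l$. Put $N_l=n4^{-l}$. For a cell $Q$, let $Q^*$ be the union of the cells of the same level that touch it, including $Q$.

Let $J$ be the first level at which every $Q^*$ has diameter less than $r$. Cells of level $J$ are called *atoms*. We have $N_J\asymp d$, and by Chernoff's bound each cell of level $l\le J$ contains $\asymp N_l$ points. Let $\Pi_l$ replace a vector by its averages over the cells of level $l$, and set $\Pi_{J+1}=I$.

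For a region $\Omega$, let $w_\Omega$ be the average of $w$ over its points. Let $\mathcal E_\Omega(w)$ be the sum of $|w_i-w_j|^2$ over the good edges inside $\Omega$, and let $\mathcal E=\mathcal E_{S^2}$. If $\Omega$ is $Q$ or $Q^*$, with $Q$ of level $l\le J$, then
$$\sum_{i\in\Omega}|w_i-w_\Omega|^2\lesssim\frac{N_l}{pd^2}\,\mathcal E_\Omega(w).\tag{2.2}$$

To see this, take two atoms $F,F'$ with a common side. The good graph on $F\cup F'$ is an Erdős–Rényi graph, whose Laplacian has gap $\gtrsim pd$ by (2.1). Hence both $\sum_{i\in F}|w_i-w_F|^2$ and $d|w_F-w_{F'}|^2$ are $\lesssim\mathcal E_{F\cup F'}(w)/pd$. The atoms of $\Omega$ form a bounded number of square grids glued along their sides, with Poincaré constant $O(4^{J-l})=O(N_l/d)$. This gives (2.2).

By (2.2), the averages over a cell $Q$ and over any of its children differ by $O(\sqrt{\mathcal E_Q(w)/pd^2})$. Summing over the levels, we get for every atom $F\subset Q$
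$$|w_F-w_Q|^2=\tilde O\big(\mathcal E_Q(w)/pd^2\big).\tag{2.3}$$

### 2.2. Comparison with the Laplacian

For a positive vector $\varphi$ and a real $\lambda$, expanding the square gives
$$\langle\varphi w,(\lambda-A)\varphi w\rangle=\sum_{\{i,j\}\text{ good}}\varphi_i\varphi_j|w_i-w_j|^2-\sum_iV_i|w_i|^2,\qquad V_i=\varphi_i[(A\varphi)_i-\lambda\varphi_i].\tag{2.4}$$
Here products of vectors are entrywise.

For Theorem 1 take $\varphi=\mathbf 1$, and for Theorem 2 take $\varphi=A\mathbf 1/pd$. In both cases $\varphi_i=1+o(1)$ and
$$(A\varphi)_i/\varphi_i=pd+\tilde O(p\sqrt d).$$
In the first case this is Chernoff's bound, since $p\ge p_0$.

In the second case the left side is the average degree of the good neighbors of $i$. Every point has $d+\tilde O(\sqrt d)$ geometric neighbors. Given the points and the edges at $i$, the sum of the degrees in question is a sum of independent bounded variables, and it fluctuates by $\tilde O(pd)$. The average therefore fluctuates by $\tilde O(1)$, and $p\sqrt d\ge1$.

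Choose $\lambda=\bar\lambda:=\mathbb E\langle\varphi,A\varphi\rangle/\mathbb E\|\varphi\|^2$. Then $\bar\lambda=pd+\tilde O(p\sqrt d)$, with $\bar\lambda=pd$ in the first case, and $V_i=\tilde O(p\sqrt d)$.

By rotation invariance, the sum of $V_i$ over an atom has mean zero. This sum is $\tilde O(pd^{3/2})$, and it depends only on the configuration within distance $2r$ of the atom. Split the atoms into boundedly many classes, within each of which these sums are independent. Truncation and Hoeffding's inequality give
$$\|\Pi_lV\|_\infty=\tilde O\big(pd/\sqrt{N_l}\big),\qquad0\le l\le J+1.$$

Now decompose
$$\sum_iV_i|w_i|^2=\langle\Pi_0V,|w|^2\rangle+\sum_{l=0}^J\big\langle(\Pi_{l+1}-\Pi_l)V,\ |w|^2-|\Pi_lw|^2\big\rangle.$$
The first term is $\tilde O(p\omega)\|w\|^2$. The $\ell^1$ norm of $|w|^2-|\Pi_lw|^2$ is at most $2\|w\|\|w-\Pi_lw\|$, so by (2.2) each remaining term is $\tilde O(\sqrt{p\mathcal E(w)}\,\|w\|)$. We conclude that
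$$\tfrac12\mathcal E(w)-Kp(1+\omega)\|w\|^2\le\langle\varphi w,(\bar\lambda-A)\varphi w\rangle\le2\mathcal E(w)+Kp(1+\omega)\|w\|^2.\tag{2.5}$$

### 2.3. The two regimes

Suppose first that $\omega\ge\log^Cn$. The lower bound in (2.5) and the test vector $w=\mathbf 1$ give $\lambda_1=\bar\lambda+\tilde O(p\omega)$. If $\Pi_lw=0$, then $\mathcal E(w)\gtrsim p\omega^24^l\|w\|^2$ by (2.2). Since $\Pi_0$ has rank one and $\Pi_l$ has rank $\asymp4^l$, the min-max principle bounds the other eigenvalues.

Also, if $\psi=\varphi w$, then $\mathcal E(w)=\tilde O(p\omega)$, whence $\|w-\Pi_0w\|^2=\tilde O(1/\omega)$. Thus
$$\lambda_1\sim pd,\qquad\lambda_1-\lambda_a\gtrsim pd\min(1,ad/n)\quad(a\ge2),\qquad\langle\psi,z\rangle\to1.\tag{2.6}$$

Suppose next that $\omega\le1$ and $p\ge p_0$. Put $\mathcal D(u)=\langle u,(\lambda_1-A)u\rangle\ge0$. Now (2.5) gives
$$\lambda_1=pd+\tilde O(1),\qquad\mathcal E(u)\le2\mathcal D(u)+K\|u\|^2,\qquad\mathcal D(u)\le2\mathcal E(u)+K\|u\|^2.\tag{2.7}$$
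Apply (2.3) to $|u|$ in cells with $N_l\asymp d^2$. The average of $|u|$ over such a cell is $O(\|u\|/d)$, and the neighbors of a point lie in boundedly many atoms. Hence
$$\|Au\|_\infty^2=\tilde O\big(\mathcal D(u)+\|u\|^2\big).\tag{2.8}$$

## 3. Localization and the spectral gap

In Sections 3 and 4 we assume the hypotheses of Theorem 1. The goal of this section is to find a fixed negative power $\gamma$ of $\log n$ such that w.h.p.
$$\lambda_1-\lambda_2\ge2\gamma,\qquad\lambda_1(H)-\lambda_2(H)\ge\gamma,\qquad\lambda_1(H)=\lambda_1+b/\lambda_1+o(\gamma).\tag{3.1}$$
We work with Poisson points until the end of Section 3.3.

For a cell $Q$ with $N_l/d\to\infty$, a *cutoff* is a function $0\le\chi\le1$ with Lipschitz constant $O(2^l)$ that equals $1$ on $Q$ and vanishes within distance $r$ of the complement of $Q^*$. At every vertex it satisfies $\sum_jA_{ij}(\chi_i-\chi_j)^2\lesssim d^2/N_l$.

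### 3.1. The effect of adding points

Let $\Omega\subset B$ be unions of atoms, and let $N\ge d^{3/2}$ be the expected number of points in $\Omega$. Let $X$ be the top eigenvalue of the restriction of $A$ to $B$. For $0<\alpha\le1$, call a configuration *$\alpha$-regular* if:

- every atom has $\asymp d$ points, with fixed constants, and $pd/2\le X\le2d$;
- the eigenvalue $X$ has a unit eigenvector $u\ge0$ with $\|u\|_\infty\le K/d$ and $\|1_\Omega\Pi_Ju\|^2\ge\alpha$.

Let $Y$ be determined by the configuration outside $\Omega$. Let $\mathcal R$ be an event that is preserved when points, with their edges, are added to $\Omega$. We claim that for $1/K\le g\le1$,
$$\Pr\{\mathcal R,\ \alpha\text{-regular},\ Y\le X\le Y+g\}\lesssim\frac{g\sqrt N\log n}{\alpha d}\Pr\{\mathcal R\}+n^{-10}.\tag{3.2}$$

Start from an $\alpha$-regular configuration and add $h$ independent uniform points $y$ of $\Omega$. The numbers $\xi_y=\sum_jA_{yj}u_j$ are independent and of size $O(K)$. If $y$ falls in the atom $F$, the conditional mean of $\xi_y$ is $\gtrsim d\,u_F$. Hence $\mathbb E\xi_y^2\gtrsim\alpha d^2/N$.

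For a suitable $h\asymp gN/\alpha d$, Chernoff's bound gives $\|\xi\|^2>3dg$ w.o.p. Testing on the span of $u$ and $\xi$ shows that the new top eigenvalue satisfies $X'(X'-X)\ge\|\xi\|^2$. Therefore $X'>X+g$.

Now generate the points of $\Omega$ as the first $\nu$ terms of an independent uniform sequence, where $\nu$ is an independent Poisson variable of mean $N$. Let $\tau$ be the first number of terms for which the event in (3.2) holds. Apply the preceding argument at the stopping time $\tau$. Since $X$ increases as points are added, the event in (3.2) forces $\tau\le\nu<\tau+h$, up to negligible probability.

The Poisson weights satisfy
$$\Pr\{\nu=t\}\lesssim\frac{\log n}{\sqrt N}\Pr\{\nu\ge t\}\qquad\text{for }t\le N+\sqrt N\log n,$$
and larger values of $\nu$ have negligible probability. Finally, $\nu$ is independent of $\tau$, and $\nu\ge\tau$ implies $\mathcal R$. This proves (3.2).

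### 3.2. Localization of the top eigenvector

Take a level with $N_l\asymp d^2\log^4n$, and call its sets $B=Q^*$ *blocks*. Let $X_B$ be the top eigenvalue of $A$ restricted to $B$. Let $Y_B$ be the maximum of $X_{B'}$ over the blocks that do not overlap $B$.

Put $g=c/\log^3n$, and take $K$ such that $\lambda_1\ge pd-K+1$ w.o.p. Call $B$ *relevant* on the event
$$\mathcal R_B=\{X_B\ge\max(Y_B-g,\ pd-K)\}.$$
This event is preserved by adding points to $B$.

The nonnegative top eigenvector $u$ of a relevant block has $\mathcal D(u)=\tilde O(1)$. By (2.8), (2.7) and (2.2), it satisfies $\|u\|_\infty=\tilde O(1/d)$ and $\|u-\Pi_Ju\|^2=\tilde O(1/d)$. So, outside a negligible event, a relevant block is $\frac12$-regular with $\Omega=B$. For small $c$, (3.2) gives
$$\Pr\{\mathcal R_B\}\le2\Pr\{X_B>Y_B\}+n^{-9}.$$
Any two blocks with $X_B>Y_B$ overlap, so there are boundedly many of them. Hence
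$$\sum_B\Pr\{\mathcal R_B\}\lesssim1.\tag{3.3}$$

Normalize the cutoffs of this level so that $\sum_B\chi_B^2=1$. Identity (2.4), with $\varphi=\psi$ and $\lambda=\lambda_1$, gives
$$\sum_B(\lambda_1-X_B)\|\chi_B\psi\|^2\le\sum_B\mathcal D(\chi_B\psi)\lesssim d^2/N_l\asymp\log^{-4}n.$$
A block that is not relevant has $\lambda_1-X_B\ge g$, so these blocks carry mass $O(1/\log n)$. By (3.3), w.h.p. there are at most $\log n$ relevant blocks, and they carry all but $o(1)$ of $\|\psi\|^2$. In particular, $\psi$ is concentrated on $O(d^2\log^5n)$ points.

### 3.3. The spectral gap of the good graph

Let $\gamma=\log^{-C_1}n$, and take a level with $N_l\asymp\gamma d^2$. In the following count, the powers of $\log n$ hidden in $K$ and $\tilde O$ do not depend on $C_1$. Suppose that $\lambda_1-\lambda_2\le3\gamma$.

The relevant blocks contain $O(\gamma^{-1}\log^5n)$ cells $Q$ of this level. Their masses $\|1_Q\Pi_J\psi\|^2$ add up to $1-o(1)$, and each mass is $\tilde O(\gamma)$ by (2.8). Hence at least $1/K\gamma$ of these cells have mass at least $\alpha=\gamma/\log^6n$.

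By (2.7), $\mathcal E(\psi_1)+\mathcal E(\psi_2)=\tilde O(1)$. The sets $Q^*$ have bounded overlap, so at least half of these cells also satisfy
$$\mathcal E_{Q^*}(\psi_1)+\mathcal E_{Q^*}(\psi_2)=\tilde O(\gamma).$$

For such a cell, choose a unit vector $u$ in the span of $\psi_1,\psi_2$ with $u_{Q^*}=0$. By (2.2), $\|1_{Q^*}u\|^2=\tilde O(\gamma^2)$. If $\chi$ is a cutoff for $Q$, then
$$\mathcal E(\chi u)\lesssim\mathcal E_{Q^*}(u)+\gamma^{-1}\|1_{Q^*}u\|^2=\tilde O(\gamma).$$
By (2.7), $\mathcal D(u-\chi u)\le2\mathcal D(u)+2\mathcal D(\chi u)=\tilde O(\gamma)$. The vector $u-\chi u$ vanishes on $Q$ and has norm at least $\frac12$. So the top eigenvalue $Y_Q$ of the restriction of $A$ to the complement of $Q$ satisfies
$$Y_Q\le\lambda_1\le Y_Q+K\gamma.\tag{3.4}$$

A small gap therefore produces at least $1/K\gamma$ cells that lie in a relevant block, have mass at least $\alpha$, and satisfy (3.4).

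We now bound the expected number of such cells. For a fixed pair $Q\subset B$, apply (3.2) with $\Omega=Q$, $X=\lambda_1$ and $\mathcal R=\mathcal R_B$. The probability is at most $\tilde O(\sqrt\gamma)\Pr\{\mathcal R_B\}+n^{-9}$. By (3.3), the expected number of such cells is $\tilde O(\gamma^{-1/2})$. Markov's inequality gives
$$\Pr\{\lambda_1-\lambda_2\le3\gamma\}=\tilde O(\sqrt\gamma)+o(1).$$
We fix $C_1$ so that this tends to zero. From now on $1/\gamma=\tilde O(1)$.

To obtain exactly $n$ points, start with Poisson mean $n+\sqrt n\log n$ and delete a uniformly random set $S$ of surplus points. By Markov's inequality, w.h.p. $\|1_S\psi\|^2=\tilde O(n^{-1/2})$. Then
$$\mathcal D(\psi-1_S\psi)=\mathcal D(1_S\psi)\le\lambda_1\|1_S\psi\|^2=\tilde O(\omega)=o(\gamma).$$
So $\lambda_1$ decreases by $o(\gamma)$, while $\lambda_2$ does not increase. This proves the first assertion of (3.1).

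### 3.4. The effect of the outliers

Condition on $A$. Let $\mathbf e_i$ be the coordinate vectors, and let $\|X\|_c=\max_i\|X\mathbf e_i\|$, so that $\|X\|_F\le\sqrt n\|X\|_c$. For fixed matrices $X,Y$, inequality (2.1) gives w.o.p.
$$\|XRY^*\|=\tilde O\Big(\sqrt q\,\|X\|\|Y\|_F+\sqrt q\,\|X\|_F\|Y\|+\|X\|_c\|Y\|_c\Big).\tag{3.5}$$
The same bound holds for $R$ restricted to a fixed set of pairs, and for the centered adjacency matrix of the bad edges.

Let $\Gamma=(\lambda_1+1-A)^{-1}$. By duality, (2.8) gives the first estimate in
$$(A\Gamma A)_{ii}=\tilde O(1),\qquad\Gamma_{ii}=\tilde O(1/d).\tag{3.6}$$
The second follows from $\Gamma\preceq2\lambda_1^{-1}I+4\lambda_1^{-2}A\Gamma A$.

Let $P$ be the spectral projection of $A$ onto $[\lambda_1-\sqrt d,\lambda_1]$. Put
$$W=(\lambda_1-A)^{-1}(I-P),\qquad W'=W-\lambda_1^{-1}I=\lambda_1^{-1}(AW-P).$$
Then $\|W\|\le d^{-1/2}$ and $W\preceq2\Gamma$. Writing $|W'|$ for the matrix absolute value, (3.6) and the Cauchy–Schwarz inequality give
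$$P_{ii}=\tilde O(d^{-3/2}),\qquad W_{ii}=\tilde O(d^{-1}),\qquad|W'|_{ii}=\tilde O(d^{-3/2}).$$
By (3.5), each of $PRP$, $W^{1/2}RW^{1/2}$ and $|W'|^{1/2}RP$ has norm $\tilde O(d^{-1/4})$.

We also need $PR^2P$. The diagonal entries of $R^2$ are $b+\tilde O(\sqrt d)$. Color the pairs independently with two colors, and split $R=R'+R''$ accordingly. The off-diagonal part of $R^2$ is the average of $4R'R''$ over the colorings.

For a fixed coloring, $R'$ and $R''$ are independent and $\|R''\|=\tilde O(\sqrt d)$. Applying (3.5) conditionally on $R''$ gives $\mathbb E\|PR'R''P\|=\tilde O(d^{1/4})$. Thus w.h.p.
$$PRWRP=\lambda_1^{-1}PR^2P+PRW'RP=(b/\lambda_1)P+\tilde O(d^{-1/2}).$$

For $|x-\lambda_1|\lesssim1$, the compression of $x-H$ to the range of $I-P$ is positive definite, with inverse $W^{1/2}(I+\tilde O(d^{-1/4}))W^{1/2}$. The Schur complement of $x-H$ on the range of $P$ is therefore
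$$(x-b/\lambda_1-A)P+\tilde O(d^{-1/4}).$$
Its number of negative eigenvalues is the number of eigenvalues of $H$ above $x$. Since $b/\lambda_1\lesssim1$, the other two assertions of (3.1) follow.

## 4. Analysis of the rounded eigenvector

Localization alone says nothing about $\rho_1$, which equals $1$ when there are no outliers. We first show that the outliers prevent the entries of $v$ from being too small. We then show that, as a consequence, the phases of these entries barely respond to a slow twist of the good measurements.

### 4.1. Two analytic tools

Let $M$ be Hermitian, with top eigenvalue $\lambda$ and spectral gap at least $\gamma$. Put
$$S=(\lambda+\gamma-M)^{1/2},\qquad\|X\|_M=\|S^{-1}XS^{-1}\|.$$
On the circle $|\zeta-\lambda|=\gamma/2$ we have $\|S(\zeta-M)^{-1}S\|\le4$. For any complex matrix $X$ with $\|X\|_M\le\frac18$, a Neumann series then gives $\|(\zeta-M-X)^{-1}\|\le8/\gamma$. Hence
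$$\mathcal P=\frac1{2\pi\imath}\oint(\zeta-M-X)^{-1}d\zeta\quad\text{is holomorphic in }X,\text{ and }\|\mathcal P\|\le4.\tag{4.1}$$

If $X$ is Hermitian, no eigenvalue of $M+tX$ meets the circle for $0\le t\le1$. So $\mathcal P$ projects onto the top eigenvector of $M+X$. The gap of $M+X$ is at least $\gamma/4$, because $\lambda_1(M+X)\ge\lambda-\gamma/8$.

Next, let $f$ be holomorphic in $|\zeta|<4$, with $|f|\le4$ and $|f(0)|\ge e^{-L}$, where $L\ge1$. By Jensen's formula, $f$ has $O(L)$ zeros $\zeta_a$ in $|\zeta|\le2$. On that disc write $f=e^h\prod(\zeta-\zeta_a)$. The maximum principle on $|\zeta|\le3$ gives $\operatorname{Re}h\le\log4$, and we have $\operatorname{Re}h(0)\ge-O(L)$. The Borel–Carathéodory inequality then gives $|h'|\lesssim L$ on the unit disc.

The phase of each linear factor varies by at most $\pi$ along a line. Together with Cartan's lemma for the product of these factors, this gives, for $0<\delta\le\frac12$,
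$$\operatorname{ph}f\text{ has total variation }O(L)\text{ on }[-1,1],\tag{4.2}$$
$$|f|\ge\delta^{O(L)}\text{ on }[-1,1]\text{ outside a set of length }\delta.\tag{4.3}$$

### 4.2. A lower bound on the entries

We prove that w.h.p.
$$\min_i|v_i|\ge e^{-L},\qquad L=\tilde O\big(1+k^{-1/4}/\omega\big).\tag{4.4}$$

We use the following fact twice. Consider a random graph on $M$ nodes, with $\sqrt n\le M\le n$. Suppose that, apart from $o(M)$ pairs at each node, pairs are joined independently with probability at least $\log^2n/M$. Then w.h.p. its diameter is $O(\log n)$. Indeed, the probability that some set of $a\le M/2$ nodes has fewer than $a/2$ outside neighbors is at most $M^{2a}e^{-a\log^2n/5}$. So all balls grow geometrically until they contain more than half of the nodes.

*Many outliers: $b\ge\log^2n$.* Let $\{i,j\}$ be a bad edge. Delete row and column $i$ from $H$, and let $u$ be a top unit eigenvector of the resulting matrix $H^{(i)}$, extended by $u_i=0$. Since $u$ does not depend on $\delta_{ij}$, we have $|(Hu)_i|\ge n^{-4}|u_j|$ with probability $1-O(n^{-4})$. W.h.p. this holds for all bad edges, in both orientations.

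Write $v=v_i\mathbf e_i+\alpha u+w$, with $w$ orthogonal to $u$ and $\mathbf e_i$. The eigenvalue equation off coordinate $i$ reads
$$(\lambda_1(H)-H^{(i)})(\alpha u+w)=v_iH\mathbf e_i.$$
By interlacing and (3.1), $\|w\|\le n^2|v_i|$. The equation at coordinate $i$ then gives $|\alpha(Hu)_i|\le2n^3|v_i|$. Hence $|v_j|\le3n^7|v_i|$. The bad graph has diameter $O(\log n)$, so (4.4) holds with $L=O(\log^2n)$.

*Reduction to one choice of phases when $b<\log^2n$.* Condition on $A$ and on the set of bad edges. Write $R(\phi)$ for the matrix with entries $e^{\pm\imath\phi_e}$ on the bad edges $e$. It is an entire function of $\phi$. Let $\xi$ have independent coordinates, uniform on $[-\pi,\pi]$. For each $i$ we will find a real $\phi^*$ such that:

- **(a)** the top unit eigenvector of $A+R(\phi^*)$ has $i$-th entry of modulus at least $e^{-L_0}$, with $L_0=\tilde O(1+k^{-1/4}/\omega)$;
- **(b)** w.o.p. over $\xi$, we have $\|R(\phi^*+\zeta\xi)\|_A\le\frac18$ for all complex $|\zeta|\le4$.

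These two properties imply (4.4). Let $f(\zeta)$ be the $(i,i)$ entry of the projection (4.1) for $A+R(\phi^*+\zeta\xi)$. Let $t$ be uniform on $[1-n^{-5},1]$. By (4.3) with $\delta=n^{-8}$, we have $f(t)\ge n^{-O(L_0)}$ with probability $1-O(n^{-3})$.

The law of $\phi^*+t\xi$ modulo $2\pi$ is within $n^{-3}$ of uniform in total variation. So for the actual phases, $|v_i|^2\ge n^{-O(L_0)}$ with probability $1-O(n^{-3})$. A union bound over $i$ gives (4.4). It remains to find $\phi^*$.

*Few outliers: $b\le c\gamma$, with $c$ a small constant.* Take $\phi^*=0$, so that $R(0)$ is the adjacency matrix of the bad edges. By (3.5) and (3.6), w.h.p.
$$\|R(0)\|_A\le b/\gamma+\tilde O(d^{-1/2})\le e^{-4\pi}/8.$$
The matrix $(\lambda_1+\gamma-A)^{-1/2}$ has nonnegative entries, by its power series. Also, $R(\zeta\xi)$ is bounded entrywise by $e^{4\pi}R(0)$. This gives (b) for every $\xi$.

For (a), let $u>0$ be the Perron vector of $A+R(0)$. Its eigenvalue is at most $\lambda_1+1$. Hence $Au\le(\lambda_1+1)u$, and $\log u$ changes by $O(\log n)$ along any edge, good or bad.

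Let $Q$ be a cell with $N_l\asymp d^2$, and let $\chi$ be its cutoff. Apply (2.4) with $\varphi=u$, $w=\chi/u$ and $\lambda=\lambda_1+1$. Since $(x-y)^2/xy\ge(\log x-\log y)^2$, we obtain
$$\mathcal E_Q(\log u)\le\mathcal D(\chi)+\|\chi\|^2=\tilde O(d^2).$$
By (2.3), the averages of $\log u$ over the atoms of $Q$ differ by $\tilde O(1)$. Any two points in the same or adjacent atoms have a common good neighbor. Chaining the cells $Q$, which have diameter $\asymp\omega$, we get
$$|\log u_i-\log u_j|=\tilde O\big(1+\|\beta_i-\beta_j\|/\omega\big).\tag{4.5}$$

Now take the cells with $N_l\asymp nk^{-1/2}\log n$. Their diameter is $\tilde O(k^{-1/4})$. Since $q=2k/n^2$, any two of them at distance more than $r$ are w.o.p. joined by a bad edge. Crossing this edge and using (4.5) at its two ends, we see that the oscillation of $\log u$ is $\tilde O(1+k^{-1/4}/\omega)$. This gives (a).

*The intermediate range: $c\gamma<b<\log^2n$.* The maximal degree $\Delta$ of the bad graph is $\tilde O(1)$. Let $\Xi$ be a sum of independent centered matrices, one for each bad edge, with bounded entries supported on that edge. By (3.6), both parameters in (2.1) for the norm $\|\Xi\|_A$ are $\tilde O(1/d)$. So for each fixed $c'>0$,
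$$\Pr\{\|\Xi\|_A>c'\}\le e^{-d/K}.\tag{4.6}$$

Let $\Phi$ be the set of real $\phi$ with $\|R(\phi)\|_A\le e^{-4\pi}/20$. By (4.6), uniform phases lie in $\Phi$ with probability at least $1-e^{-d/K}$.

Every $\phi^*\in\Phi$ satisfies (b). Indeed, the mean of $R(\phi^*+\zeta\xi)$ is $\frac{\sin\pi\zeta}{\pi\zeta}R(\phi^*)$. Its centered part is controlled by (4.6) on a polynomially fine net of values of $\zeta$.

For (a) we use positivity of moments. The fact about diameters applies to the graph whose nodes are the atoms, joined by bad edges. So the whole measurement graph has diameter $t=\tilde O(1)$.

Let $\mathbb E$ average over the phases, and let $\tau>0$. Choose a vertex $o$ with $\mathbb E(e^{\tau H})_{oo}\ge n^{-1}\mathbb Ee^{\tau\lambda_1(H)}$, and let $a\le t$ be its graph distance from $i$. Every monomial in the entries of $H$ has nonnegative mean. Keep only the walks that follow a fixed shortest path from $i$ to $o$ and finally retrace it. This gives
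$$n^{2t}\,\mathbb E(e^{\tau H})_{ii}\ge\mathbb E(H^ae^{\tau H}H^a)_{ii}\ge\mathbb E(e^{\tau H})_{oo}.$$

On $\Phi$ the gap of $H$ is at least $\gamma/4$, and for all phases $|\lambda_1(H)-\lambda_1|\le\Delta$. Dividing by $\mathbb Ee^{\tau\lambda_1(H)}$, we find
$$n^{-2t-1}\le\max_{\phi\in\Phi}|v_i(\phi)|^2+e^{-\tau\gamma/4}+e^{2\tau\Delta-d/K}.$$
For a suitable $\tau=\tilde O(1)$, the last two terms are $o(n^{-2t-1})$. The maximizing $\phi$ then satisfies (a). This completes the proof of (4.4).

### 4.3. Twisting the good edges

Let $h_i$ be the third coordinate of $\beta_i$. These numbers are independent and uniform on $[-1,1]$. Define
$$U_t=\operatorname{diag}(e^{\imath th_i}),\qquad A_t=U_t^{-1}AU_t,\qquad H_t=A_t+R.$$
For real $t$, let $\mathcal P(t)$ be the projection onto the top eigenspace of $H_t$. Given the points and $A$, the matrices $U_sRU_s^*$ and $R$ have the same law for every real $s$. Since $H_{s+t}=U_s^*(A_t+U_sRU_s^*)U_s$,
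$$\big(U_s\mathcal P(s+t)U_s^*\big)_{t\in\mathbb R}\ \text{ has the same law as }\ \big(\mathcal P(t)\big)_{t\in\mathbb R}.\tag{4.7}$$

We first show that $\mathcal P$ extends to a large disc. For complex $|t|\le1/r$, expanding the entries and bounding row and column sums gives
$$A_t=A+t\dot A+O(|t|^2\omega^2)$$
in operator norm, where $\dot A$ is Hermitian. Here we used $r^2d\asymp\omega^2$.

Put $\kappa=\sqrt\gamma/\omega$. Given $A$, the spectra of $H_{\pm\kappa}$ have the same law as that of $H$. By the last assertion of (3.1), w.h.p. $\lambda_1(H_{\pm\kappa})\le\lambda_1(H)+\gamma$. Therefore
$$\pm\kappa\dot A\preceq\lambda_1(H)-H+O(\gamma)I,$$
and $\|A_t-A\|_H\lesssim|t|/\kappa$ for all complex $|t|\le\kappa$. By (4.1), $\mathcal P(t)$ extends holomorphically, with norm at most $4$, to a disc $|t|<4\pi M$, where $M\asymp\kappa$ is a deterministic integer.

Define
$$D_a=\frac1{n^2}\sum_{i,j}\big|\operatorname{ph}\mathcal P(\pi a+\pi)_{ij}-\operatorname{ph}\mathcal P(\pi a)_{ij}\big|\le2.$$
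By (4.4), $|\mathcal P(0)_{ij}|=|v_iv_j|\ge e^{-2L}$. Applying (4.2) to each entry gives $D_0+\cdots+D_{M-1}\lesssim L$ w.h.p. By (4.7), all the $D_a$ have the same law. Hence
$$\mathbb ED_a\lesssim L/\kappa+o(1)=\tilde O(\omega+k^{-1/4})+o(1)\to0.\tag{4.8}$$

When the top eigenvalue is simple, $\rho_1^2=n^{-2}\sum_{i,j}\operatorname{ph}\mathcal P(0)_{ij}$. For each fixed integer $a\ge1$, (4.7) and then (4.8) give
$$\mathbb E\rho_1^2=\mathbb E\,\frac1{n^2}\sum_{i,j}e^{\imath\pi a(h_i-h_j)}\operatorname{ph}\mathcal P(\pi a)_{ij}+o(1)=\mathbb E\Big|\frac1n\sum_ie^{\imath\pi ah_i}\operatorname{ph}v_i\Big|^2+o(1).$$

For fixed $a_0$, the vectors $n^{-1/2}(e^{\imath\pi ah_i})_i$ with $1\le a\le a_0$ are asymptotically orthonormal. Summing over $a$ and using Bessel's inequality, we obtain $a_0\,\mathbb E\rho_1^2\le1+o(1)$. Since $a_0$ is arbitrary, $\rho_1\to0$ in probability.

The same argument applies to $\rho_2^2=z^*\mathcal P(0)z$, with (4.8) replaced by Cauchy's estimate $\|\mathcal P(\pi a)-\mathcal P(0)\|\lesssim a/\kappa$. This proves Theorem 1. ∎

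## 5. Analysis of dense small-world graphs

We now assume $d\ge\sqrt n\log^Cn$. Put $\Lambda=\max(pd,\sqrt d)$, and fix a small $\eta>0$, on which constants may depend. The degrees of $A$ are w.o.p. at most $(1+o(1))\Lambda$.

Let $A_0$ be the adjacency matrix of the neighborhood graph. By (2.1), $\|A-pA_0\|=o(\Lambda)$, while $\|pA_0\|_F^2\lesssim\Lambda^2n/d$. Hence the spectral projection of $A$ onto $(\eta\Lambda,\infty)$, denoted by $P$ in this section, has rank $O(n/d)$. From now on we condition on $A$.

We use [2, Corollary 3.12]. Let $X$ be a real symmetric matrix with independent, symmetrically distributed entries bounded by $1$, whose variances sum to at most $d$ in each row. Then for $0<\epsilon\le\frac12$,
$$\Pr\{\|X\|\ge2(1+\epsilon)\sqrt d+t\}\le ne^{-t^2/c_\epsilon}.$$
Replacing the phases of $R$ by random signs can only increase $\mathbb E\operatorname{tr}R^{2a}$. Taking $a=\lceil\log^2n\rceil$ gives $\|R\|\le(2+\eta)\sqrt d$ w.o.p.

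### 5.1. The resolvent

Let $A'$ be either $0$ or $A(I-P)$. For $2\sqrt d+3\eta\Lambda\le x\le10\Lambda$, put
$$G=G(x)=(x-A'-R)^{-1},\qquad\mu(x)=x-q\,\mathbb E\operatorname{tr}G.$$
W.o.p. $x-A'-R\succeq\eta\Lambda$. On the exceptional event we raise its smaller eigenvalues to $\eta\Lambda$ before inverting, and we do the same for the related resolvents below. Then $\|G\|\lesssim1/\Lambda$ always, and the resulting errors in expectations are negligible.

*The mean.* We claim that, in operator norm,
$$(\mu-A')\,\mathbb EG=I+o(d/n).\tag{5.1}$$
Write $R=\sum R_e$, summing over the pairs $e=\{i,j\}$ that are not good. Let $G^e$ be the resolvent with $R_e$ removed. We have $(x-A')G=I+\sum R_eG$, and
$$R_eG=R_eG^e+R_eG^eR_eG^e+R_e(G^eR_e)^2G^e+R_e(G^eR_e)^3G.$$
The first and third terms are odd in $R_e$, so they have mean zero. The second has conditional mean $q(G^e_{jj}\mathbf e_i\mathbf e_i^T+G^e_{ii}\mathbf e_j\mathbf e_j^T)G^e$.

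Test against unit vectors $u,w$, and write $|u|_e=|u_i|+|u_j|$. The resolvent identity gives $|G^ew|_e\asymp|Gw|_e$, and we have $\sum_e|u|_e|Gw|_e\lesssim n/\Lambda$. There are four errors to bound.

1. The fourth terms contribute $O(qn\Lambda^{-4})=O(1/d)$ in total.
2. Replacing $G^e$ by $G$ in the conditional means costs $O(q^2n\Lambda^{-3})=O(q/\Lambda)$.
3. Completing the sums of $G_{jj}$ to $\operatorname{tr}G$ adds $O(\Lambda)$ terms in each row, and costs $O(q/\Lambda)$.
4. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}G)\lesssim n^2q\Lambda^{-4}\le n/d$. So replacing $\operatorname{tr}G$ by its mean costs $O(q\sqrt n/d)$.

All four are $o(d/n)$, which proves (5.1).

Let $g=n^{-1}\mathbb E\operatorname{tr}G$. Since $\|A'\|_F^2\lesssim n\Lambda$, the normalized trace of (5.1) gives $\mu g=1+o(1)$. As $\mu=x-bg$, we get $\mu^2-x\mu+b=o(\Lambda^2)$. The two roots of this quadratic are $\gtrsim\Lambda$ apart, and at $x=10\Lambda$ the value $\mu$ is near the larger one. By continuity,
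$$\mu(x)=\mu_0(x)+o(\Lambda),\qquad\mu_0(x)=\tfrac12\big(x+\sqrt{x^2-4b}\big).\tag{5.2}$$

*The fluctuations.* Let $T\succeq0$ be determined by $A$, and put $Z_i=\Lambda^2\|T^{1/2}G\mathbf e_i\|^2$. Then $\sum Z_i\lesssim\operatorname{tr}T$.

We have $G-G^e=G^eM_eG^e$, where $M_e=R_e(I-G^eR_e)^{-1}$. This matrix is supported on $\{i,j\}^2$ and vanishes unless $e$ is bad. Its off-diagonal entries are $O(1)$, and its diagonal entries are $O(1/\Lambda)$. The analogue of $Z_i$ for $G^e$ is $\lesssim Z_i+\Lambda^{-2}Z_j$. The Efron–Stein inequality therefore gives
$$\Lambda^2\,\mathbb E\|T^{1/2}(G-\mathbb EG)T^{1/2}\|_F^2\lesssim\frac q{\Lambda^2}\sum_{i,j}\mathbb E\big[Z_iZ_j+\Lambda^{-2}Z_i^2\big]\lesssim\frac{(\operatorname{tr}T)^2}n+\frac{\operatorname{tr}T}d\,\mathbb E\max_iZ_i.$$

Suppose that
$$TA'=0,\qquad\|T\|\le n/d,\qquad\operatorname{tr}T=\tilde O(n/d),\qquad\max_iZ_i\lesssim1\ \text{ w.o.p.}\tag{5.3}$$
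Then the variance bound is $\tilde O(n/d^2)=o(1)$. Together with (5.1), this shows that for each $x$ determined by $A$, w.h.p.
$$\|T^{1/2}(G(x)-\mu(x)^{-1})T^{1/2}\|=o(1/\Lambda).\tag{5.4}$$

### 5.2. Below the threshold

Let $s\le1$, so that $\Lambda\sim\sqrt d$ and $b\sim d$. Take $A'=0$, and let $T$ project onto the span of $z$ and the range of $P$. Conditions (5.3) are immediate. For fixed $0<t<1$,
$$A+t\sqrt d\,zz^*\preceq(1+t+o(1))\sqrt d\,T+\eta\Lambda I.$$
For $y>0$, the matrix $x-R-yT$ is positive definite when $\|TG(x)T\|<1/y$. So (5.2) and (5.4) give w.h.p.
$$\lambda_1(H)+t\sqrt d\,\rho_2^2\le\lambda_1(H+t\sqrt d\,zz^*)\le\Big(1+t+\frac1{1+t}+5\eta\Big)\sqrt d.$$

By (5.2) and the variance bound for $\operatorname{tr}G$, the empirical spectrum of $R/\sqrt d$ converges to the semicircle law on $[-2,2]$. Since $\|A\|_F^2=o(nd)$, the Hoffman–Wielandt inequality gives the same limit for $H/\sqrt d$. Hence $\lambda_1(H)\ge(2-o(1))\sqrt d$, and $t\rho_2^2\le t^2+5\eta+o(1)$. Letting $\eta\to0$ and then $t\to0$, we obtain $\rho_2\to0$.

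### 5.3. Above the threshold

Let $s>1$, so that $\Lambda=pd\sim\lambda_1$. For small $\eta$, the point $x_0=\lambda_1+b/\lambda_1$ lies in the allowed interval, at distance $\gtrsim\Lambda$ from its ends. It satisfies $\mu_0(x_0)=\lambda_1$. Take
$$A'=A(I-P),\qquad T=\sum_{\lambda_a>\eta\Lambda}t_a\psi_a\psi_a^T,\qquad t_a=\max(1,n/ad).$$
Only the last condition of (5.3) needs proof.

By Chernoff's bound, the off-diagonal entries of $A^2$ are $\tilde O(p^2d)$. Each row has $O(d)$ nonzero entries. Hence
$$\|A^2\mathbf e_i\|=\tilde O(\Lambda^2/\sqrt d),\qquad\|P\mathbf e_i\|=\tilde O(d^{-1/2}).\tag{5.5}$$

The matrix $G^{(i)}=G-G\mathbf e_i\mathbf e_i^TG/G_{ii}$ is the resolvent with vertex $i$ deleted, so it is independent of $R\mathbf e_i$. Rearranging $G(x-A'-R)\mathbf e_i=\mathbf e_i$ gives
$$G\mathbf e_i=g_i\big(\mathbf e_i+GA'\mathbf e_i+G^{(i)}R\mathbf e_i\big),\qquad g_i=\frac{G_{ii}}{1+(GA')_{ii}}=O(1/\Lambda).$$
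The last bound uses $\|A'\mathbf e_i\|\lesssim\sqrt\Lambda$.

Put $X=\Lambda T^{1/2}G$, so that $\|X\|\lesssim\sqrt{n/d}$. Hoeffding's inequality in each coordinate gives
$$\|T^{1/2}G^{(i)}R\mathbf e_i\|=\tilde O(\|T^{1/2}G^{(i)}\|_F)=\tilde O(\sqrt n/d).$$
By (5.5), the vectors $T^{1/2}\mathbf e_i$ and $g_iXAP\mathbf e_i$ obey the same bound. Thus $X\mathbf e_i=g_iXA\mathbf e_i+\tilde O(\sqrt n/d)$. Substituting this relation into itself once gives
$$X\mathbf e_i=g_iXA\operatorname{diag}(g_j)A\mathbf e_i+\tilde O(\sqrt n/d)=\tilde O(\sqrt n/d).$$
The last step uses (5.5) and the nonnegativity of $A$. So $Z_i=\tilde O(n/d^2)\le1$, and (5.4) applies.

On the range of $P$, let $M(x)=(PG(x)P)^{-1}$. This matrix increases with $x$, and $M(x)-AP$ is the Schur complement of a positive definite block of $x-H$. By (5.4),
$$-o(\Lambda)\,T^{-1}\preceq M(x)-\mu(x)\preceq o(\Lambda)\,T^{-1}.$$

Fix a small $c>0$, and choose $x_\pm$ with $\mu(x_\pm)=\lambda_1\pm c\Lambda/t_1$. By (2.6), $\mu(x_\pm)-\lambda_a\gtrsim\Lambda/t_a$ for $a\ge2$. So $M(x_+)-AP$ is positive definite, while $M(x_-)-AP$ is negative on $\psi$. It follows that $x_-<\lambda_1(H)<x_+$.

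Since $(M(\lambda_1(H))-AP)Pv=0$, monotonicity gives $\langle Pv,(M(x_-)-AP)Pv\rangle\le0$. As $t_a\le t_1$, this implies
$$\|Pv-\langle\psi,v\rangle\psi\|^2\lesssim c.$$
The constant $c$ is arbitrary, so $\lambda_1(H)=x_0+o(\Lambda)$ and $Pv=\langle\psi,v\rangle\psi+o(1)$. The equation $v=G(\lambda_1(H))APv$ now gives
$$1=\lambda_1\,|\langle\psi,v\rangle|\,\|G(\lambda_1(H))\psi\|+o(1).$$

The function $\langle\psi,G(x)\psi\rangle$ is convex in $x$, with derivative $-\|G(x)\psi\|^2$. By (5.2) and (5.4), it is asymptotic to $1/\mu_0(x)$. Convexity allows us to differentiate this relation, and we get $\|G(\lambda_1(H))\psi\|^2\sim1/(\lambda_1^2-b)$. Using (2.6) once more,
$$\rho_2^2=|\langle\psi,v\rangle|^2+o(1)=1-\frac b{\lambda_1^2}+o(1)\to1-\frac1{s^2}.$$

Finally, rotate $v$ so that $\langle z,v\rangle\ge0$. The inequality $|\operatorname{ph}y-1|\le2|y-1|$, applied to $y=\sqrt n\,v_i$, gives
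$$\frac1n\sum_i|\operatorname{ph}v_i-1|^2\le8(1-\rho_2).$$
So $\rho_1\to1$ when $s=\infty$. This proves Theorem 2. ∎

## 6. Connection with spiked matrices and Anderson localization

The value $1-s^{-2}$ is the familiar overlap for a rank-one perturbation of a Wigner matrix [3], whose top eigenvalue was studied in [7]. Romanov and Gavish [11] established the corresponding transition for synchronization over compact groups on Erdős–Rényi graphs. Zhang [16] proved that the spectral method is minimax optimal on such graphs under Gaussian noise. In those models the signal has bounded rank. Here it has about $n/d$ large eigenvalues, with relative spacing about $d/n$, which is why Section 5 needs the weights $t_a$.

The spherical rewiring model is also used to study class averaging in cryo-electron microscopy [6]. The worst-case guarantees of [1] concern the normalized connection Laplacian, a different matrix, so they do not conflict with Theorem 1.

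Localization on vertices of high degree is a known obstacle for spectral methods [9]. The mechanism in Theorem 1 is different, since all degrees there are $(1+o(1))d$. Localization on two-dimensional random geometric graphs has been studied numerically by Schaefer and Drossel [12].

Several ideas in the proofs come from mathematical physics:

- The balance between density fluctuations and confinement is the argument of Imry and Ma [8].
- Inequality (3.2) is an estimate of Wegner's type [15].
- Using kinetic energy to rule out nearly degenerate eigenvalues, as in Section 3.3, is in the spirit of Dietlein and Elgart [5].
- Passing from one good configuration to most configurations by Cartan's lemma follows Bourgain [4] and [5].
- The bound on $\log u$ in Section 4.2 is a discrete form of Moser's logarithmic estimate.
- Slow twists are the standard tool in arguments of Mermin–Wagner type [10].

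The step specific to synchronization is in Section 4.3. It combines the invariance (4.7) with a count of zeros to control phases that estimates in norm cannot detect.

## 7. Summary and further questions

We determined, up to logarithmic factors in the degree, how far the law $p_c=\sqrt{n/2m}$ extends in the spherical small-world model with independent edges. It is exact for the top eigenvector when $d\ge\sqrt n\log^Cn$. When $\log^Cn\le d\le\sqrt n/\log^Cn$ and $p\ge p_0$, the rounded eigenvector fails as soon as there are $\log^Cn$ outliers. With no outliers it is exact, so the number of outliers it tolerates is determined up to a polylogarithmic factor.

Several cases are not covered. Theorem 1 does not treat $p\to0$. For finite $s$, Theorem 2 identifies the limit of $\rho_2$ but not that of $\rho_1$. In the critical window $d\asymp\sqrt n$, the comparison (2.5) suggests a limit governed by the Laplacian on $S^2$ with a white-noise potential, which we have not proved. We also leave open the corresponding threshold in this model after normalizing $H$ by the degrees.
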